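# Maintaining Difference Constraints with Nonpositive Constants: A Subpolynomial Competitive Ratio for the Number of Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

A difference constraint is an inequality $x_u-x_v\le b$.We study the number of changes of value needed to maintain a solution to a feasible system of such constraints under additions and deletions. The benchmark is OPT, the number of changes needed by a solver that knows the whole sequence in advance. We consider systems on $n$ variables whose constants are nonpositive and lie in a known range $[-W,0]$. These express precedences with minimum delays.

We prove that a randomized online algorithm makes at most $\rho(n)(\mathrm{OPT}+n)$ changes in expectation against an oblivious adversary, where
$$\rho(n)=\exp O(\sqrt{\log n\log\log n})=n^{o(1)}.$$
The ratio is independent of $W$ and of the number of updates. Every deterministic algorithm has ratio at least $n/2$. The algorithm is obtained through the minimax theorem, and we do not bound its running time.

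The same guarantee holds for the number of vertex moves needed to maintain a topological order of a fully dynamic acyclic graph.

## 1 Introduction

Ramalingam, Song, Joskowicz and Miller [12] showed how to repair a solution to a system of difference constraints after an update. Their algorithm's work is governed by the variables whose values it changes. They observed that it can change many more variables than necessary, and proposed to look for smaller repairs. Their model was the algorithm of Alpern et al. [1] for maintaining a topological order.

The smallest repair for one update is a poor guide over a sequence, because each choice of solution determines which later updates require work. An algorithm that always makes the smallest repair can make infinitely many changes where two would suffice. We therefore ask whether an online algorithm can come close to the best *sequence* of solutions.

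We answer this question for systems with nonpositive constants, a class that contains the problem of Alpern et al. Against an oblivious adversary, a randomized algorithm comes within a factor $n^{o(1)}$ of the optimum, with an additive term $n^{1+o(1)}$. To our knowledge, no sublinear ratio was known for this measure, even for topological ordering. We count only changes of value, and systems with constants of both signs remain open.

By minimax, we may suppose that the input is drawn from a known distribution. The offline solution is then a hidden random process. Its conditional mean is feasible, but nearly every coordinate may change at every update. We first show how to follow conditional means with little total movement while preserving their order. We then combine many such means into a short lexicographic label for each variable. The process that determines the label is designed so that a change at one position does not restart the computation at later positions.

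Sections 2 and 3 define the problem and state the results. Section 4 reduces the problem to a probabilistic one. Section 5 shows how to follow conditional means, and Section 6 gives the algorithm. Section 7 treats infeasible systems. Sections 8 and 9 discuss previous work and open questions.

## 2 Preliminaries

Let $V$ be a set of $n$ variables and let $W>0$. For assignments $x,x'$, write $|x-x'|_0$ for the number of variables on which they differ.

**Definition 1 (Precedence System)** *A precedence system is a set of constraints $x_u-x_v\le b$ with $u\ne v$ and $-W\le b\le0$. The comparison of such a constraint is $x_u\le x_v$ if $b=0$, and $x_u<x_v$ if $b<0$.*

Every solution satisfies the comparisons of the system. Conversely, if an integer vector $x$ satisfies the comparisons, then $Wx$ is a solution. There are fewer than $2n^2$ possible comparisons, and each variable occurs in fewer than $4n$ of them.

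## 3 The Problem

The input is an initial assignment $x_0$ and a sequence $C_1,C_2,\ldots$ of feasible precedence systems. Consecutive systems may differ arbitrarily. After seeing $C_t$, the algorithm must output a real solution $x_t$ of it. Its cost is $\sum_t|x_t-x_{t-1}|_0$, and OPT is the least cost of any sequence of solutions. For randomized algorithms the adversary is *oblivious*: the input does not depend on the algorithm's coins.

**Theorem 1** *There is a randomized online algorithm whose expected cost, on every finite sequence of feasible precedence systems, is at most $\rho(n)(\mathrm{OPT}+n)$, where $\rho(n)=\exp O(\sqrt{\log n\log\log n})$.*

To maintain a topological order, represent an edge $u\to v$ by $x_u-x_v\le-W$, and sort the vertices by value, breaking ties by name. A *move* removes one vertex from the order and reinserts it. Each change of value requires at most one move. Conversely, a finite sequence of orders with $m$ moves can be realized by real values with $m+n$ changes, and these values can be scaled to have gaps of at least $W$. Thus Theorem 1 also holds for moves, with $\rho$ doubled.

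The next theorem explains why smallest repairs, deterministic algorithms and unrestricted constants cannot give such a bound. Its conclusions hold with any additive term that is independent of the length of the input.

**Theorem 2**

(a) *For $n\ge5$, an algorithm that always changes as few variables as possible has unbounded ratio on precedence systems.*

(b) *For $n\ge2$, every deterministic algorithm has ratio at least $n/2$ on precedence systems.*

(c) *If integer constants in $[-2^k,2^k]$ are allowed, every randomized algorithm has ratio at least $k/2$, even for two variables.*

**Proof**
(a) Start with $a=a'=1$ and $b=b'=w=0$. Alternate between $\{a\le w,\ a'\le w\}$ and $\{w\le b,\ w\le b'\}$. At every step, the only repairs of size one change $w$. Setting $a=a'=0$ once satisfies both systems.

(b) Consider the $n$ constraints $x_i-x_{i+1}\le-W$, with indices modulo $n$. Every assignment violates one of them. At each of $T$ steps, present a single violated constraint. Some constraint is presented at most $T/n$ times. The offline solver satisfies all the others, and changes one variable temporarily whenever this one appears. Hence $\mathrm{OPT}\le n+2T/n$.

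(c) Choose $z$ uniformly from $\{0,\ldots,2^k-1\}$. Constrain $x_1-x_2$ to the successively halved integer intervals containing $z$. Each of the $k$ steps forces a change with probability at least $1/2$, while one change suffices offline. Repeat independently. □

## 4 A Simpler Problem

We assume that $n$ is sufficiently large, adding unused variables if necessary. Sections 5 and 6 prove the following statement.

**Theorem 3** *Let $\mathcal F_1\subseteq\cdots\subseteq\mathcal F_{n^8}$ be a filtration on a finite probability space. Let $X_t\in\{0,\ldots,3n-1\}^V$ be random vectors, not necessarily adapted. Call a comparison safe at time $t$ if*
$$\Pr[X_t\text{ violates it}\mid\mathcal F_t]\le n^{-3}.$$
*Using $\mathcal F_t$ and independent coins, one can choose $x_t\in\{1,\ldots,M\}^V$ satisfying all safe comparisons, with*
$$\mathbb E\sum_{t\ge2}|x_t-x_{t-1}|_0\le\rho_0\Big(n+\mathbb E\sum_{t\ge2}|X_t-X_{t-1}|_0\Big).$$
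*Here $M$ depends only on $n$, and $\rho_0=\exp O(\sqrt{\log n\log\log n})$.*

**Proof of Theorem 1**
Replace each system by its set of comparisons, which we call a *request*. There are finitely many requests. Let $\mathrm{OPT}'\le\mathrm{OPT}$ be the optimum for satisfying the requests, with the first assignment free.

Fix a length $T$ and a distribution on request sequences. Let $\mathcal F_t$ be generated by the first $t$ requests.

*Bounding the values.* For each sequence, take a solution attaining $\mathrm{OPT}'$. Divide it into consecutive stretches, ending a stretch as soon as it contains at least $n$ changes. Each stretch uses fewer than $3n$ distinct values. Replace them by their ranks within that stretch. Each boundary costs at most $n$, so the resulting vectors $X_t\in\{0,\ldots,3n-1\}^V$ satisfy
$$Q:=\mathbb E\sum_{t\ge2}|X_t-X_{t-1}|_0\le2\,\mathbb E\,\mathrm{OPT}'.$$

*Bounding the number of steps.* Put $t_1=1$. Let $t_{k+1}$ be the first time after $t_k$ at which a requested comparison was not safe at $t_k$. If there is none, put $t_{k+1}=T+1$, with $X_{T+1}=X_T$ and $\mathcal F_{T+1}=\mathcal F_T$. A requested comparison is safe when it is requested. It therefore suffices to act at the stopping times $t_k$ and satisfy all comparisons that are safe then.

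Let $w_k$ list the probabilities that $X_{t_k}$ violates each comparison, conditional on $\mathcal F_{t_k}$. Let $w'_k$ list the same probabilities conditional on $\mathcal F_{t_{k+1}}$. Then
$$\sum_k\mathbb E\|w_{k+1}-w'_k\|_1\le4nQ,\qquad
\mathbb E\|w'_k-w_k\|_2^2=\mathbb E\|w'_k\|_2^2-\mathbb E\|w_k\|_2^2.$$
Since $\|w'_k\|_2^2\le\|w_{k+1}\|_2^2+2\|w_{k+1}-w'_k\|_1$, the second expression sums to at most $2n^2+8nQ$. Consequently
$$\sum_k\mathbb E\|w_{k+1}-w_k\|_2^2\le4n^2+24nQ.$$
Every $k$ with $t_{k+1}\le T$ contributes at least $n^{-6}$ to this sum.

Group the stopping times into blocks of $n^8$. The expected number of blocks that begin by time $T$ is at most $5+24Q/n$. Apply Theorem 3 to each such block, conditional on the information at its start, and pay $n$ for its first assignment. The expected cost is $O(\rho_0)(n+Q)$, which is at most $\rho\,\mathbb E(n+\mathrm{OPT}')$ for some $\rho=O(\rho_0)$.

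*Removing the distribution.* Consider the finite game in which one player chooses a request sequence and the other chooses a valid deterministic online algorithm with values in $\{1,\ldots,M\}$. The payoff is the cost minus $\rho(n+\mathrm{OPT}')$. Every distribution on sequences has a reply with expected payoff at most zero. By the minimax theorem, one randomized algorithm has expected payoff at most zero on every sequence of length $T$. Repeating the last request extends this conclusion to shorter sequences.

Finally, an algorithm is specified by the probabilities of its output histories on each finite request history. These are countably many numbers in $[0,1]$. Take a subsequence of our algorithms along which they all converge as $T\to\infty$. The limit preserves consistency under prefixes, validity and the cost bound. Multiplying its outputs by $W$ proves the theorem. □

## 5 Tracking Conditional Means

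A conditional mean can oscillate even when the hidden value never changes. The next theorem approximates such means while paying only for changes in the hidden values and in the set being followed. The auxiliary notation is local to this section.

**Theorem 4** *Let $0<\eta\le1/2$, and let $\mathcal F_1\subseteq\cdots\subseteq\mathcal F_T$ be a filtration on a finite probability space. Let $H_{u,t}\in[0,1]$ be random variables, and let $V_t\subseteq V$ be $\mathcal F_t$-measurable, with $V_0=\emptyset$. Define the load*
$$\Lambda=\mathbb E\sum_t\Big(|V_t\triangle V_{t-1}|+\sum_{u\in V_t\cap V_{t-1}}|H_{u,t}-H_{u,t-1}|\Big).$$
*There are $\mathcal F_t$-measurable numbers $y_{u,t}$, for $u\in V_t$, such that:*

(a) $|y_{u,t}-\mathbb E[H_{u,t}\mid\mathcal F_t]|\le\eta$;

(b) *$y_{u,t}\le y_{v,t}$ whenever $\Pr[H_{u,t}>H_{v,t}\mid\mathcal F_t]\le\eta/(4n)$;*

(c) $\mathbb E\sum_t\sum_{u\in V_t\cap V_{t-1}}|y_{u,t}-y_{u,t-1}|=O(\eta^{-1}\log^6(nT/\eta))\,\Lambda$.

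### The Potential

Create a *node* $(u,t)$ carrying each random variable $H_{u,t}$, and $nT$ *null nodes* carrying zero. There are $N=2nT$ nodes. Each distribution $\pi$ on the sample space defines a pseudometric
$$d(z,z')=\mathbb E_\pi|H_z-H_{z'}|.$$
These pseudometrics form a convex set $\mathcal D$. The mean $m_z=\mathbb E_\pi H_z$ is the distance from $z$ to a null node, so it is linear in $d$.

Put
$$\delta=\frac{\eta}{2n},\qquad q=\lceil\log_2(N/\delta)\rceil+5,\qquad\varepsilon=\frac{\eta}{24q^2},\qquad r_j=2^j\delta.$$
Let $L$ be the least index with $r_L\ge q$. Then $L\le2q$ and $r_L<2q$.

For $0\le j\le L$, define a distribution on nodes by
$$\kappa_j(z,\nu)=\frac{e^{-qd(z,\nu)/r_j}}{Z_j(z)},$$
where $Z_j(z)$ is the normalizing sum. The term $\nu=z$ gives $Z_j(z)\ge1$. Hölder's inequality therefore gives, for $0\le c\le q$,
$$\mathbb E_{\nu\sim\kappa_j(z)}e^{cd(z,\nu)/r_j}\le(N/Z_j(z))^{c/q}\le2^c.\tag{1}$$

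For $j<L$, let $\mu_j(z)=\kappa_j(z)\times\kappa_{j+1}(z)$, a distribution on pairs $\omega=(\nu,\nu')$. By the triangle inequality, with $\tau=3qd(u,z)/r_j$,
$$e^{-\tau}\le\frac{\mu_j(z,\omega)}{\mu_j(u,\omega)}\le e^\tau,\qquad\|\mu_j(u)-\mu_j(z)\|_1\le2\tau.\tag{2}$$

Fix a nonempty set $U$ of nodes. Sums over $u$ will range over $U$. For $a\in\mathbb R^U$ and a given $j$, put $P_\omega(a)=\sum_u\mu_j(u,\omega)a_u$ and $R_\omega=\sum_u\mu_j(u,\omega)$. Define
$$A_j(a)=\sum_\omega\frac{P_\omega(a)^2}{R_\omega},\qquad A(a)=\delta\|a\|_2^2+\sum_{j<L}r_jA_j(a).$$
For $p\in[-1,1]^U$,
$$A_j(p)=\max_{\|h\|_\infty\le1}\sum_{u,\omega}\mu_j(u,\omega)(2h_\omega p_u-h_\omega^2).\tag{3}$$
The maximizer is $h_\omega=P_\omega(p)/R_\omega$, and $\partial A_j/\partial p_u=2\sum_\omega\mu_j(u,\omega)h_\omega$.

For $u\in U$, indices $0\le i\le j\le L$, and nodes $z,\nu$, define three linear functions of $d$:
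$$\alpha_1=-\frac{(q-2)d(u,z)}{r_i}-\frac{qd(u,\nu)}{r_j},\qquad
\alpha_2=\alpha_1+\frac{d(u,\nu)-d(z,\nu)}{r_i},\qquad
\alpha_3=\alpha_1+\frac{d(u,\nu)}{r_j}.$$
Put
$$f_{uij}=\Big(\sum_{z,\nu}(e^{\alpha_1}+e^{\alpha_2}+e^{\alpha_3})\Big)^{1/q},\qquad F=\sum_u\sum_{i\le j}r_if_{uij}.$$
The exponents are nonpositive and vanish when $z=\nu=u$. Hence $1\le f_{uij}\le4$.

**Theorem 5** *For $\lambda=c_0q^2/\varepsilon$, with $c_0$ a sufficiently large absolute constant, the function*
$$\Psi_U(p,d)=\varepsilon A(p)+\lambda F-\langle p,m\rangle$$
*is jointly convex on $[-1,1]^U\times\mathcal D$.*

**Proof**
Dots denote derivatives along a line segment in the domain. With independent $z\sim\kappa_i(u)$ and $\nu\sim\kappa_j(u)$, put
$$S_j(u)=\mathbb E\,\dot d(u,\nu)^2,\qquad
\Gamma_{ij}(u)=\mathbb E\big[e^{d(u,z)/r_i}(\dot d(u,\nu)-\dot d(z,\nu))^2\big],$$
$$B=\sum_u\Big(\sum_j\frac{S_j(u)}{r_j}+\sum_{i\le j}\frac{\Gamma_{ij}(u)}{r_i}\Big).$$

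*(i) The curvature of $F$.* Choose an exponent $\alpha$ in $f=f_{uij}$ with probability proportional to $e^\alpha$. Then
$$\ddot f=f\big(q^{-1}\operatorname{Var}\dot\alpha+q^{-2}(\mathbb E\dot\alpha)^2\big)\ge q^{-2}\mathbb E\dot\alpha^2.$$
By (1) and the triangle inequality, $\sum e^\alpha\le48Z_i(u)Z_j(u)$. Each of the three exponents for $(z,\nu)$ therefore has probability at least $e^{d(u,z)/r_i}\kappa_i(u,z)\kappa_j(u,\nu)/48$. Also
$$(\dot\alpha_2-\dot\alpha_1)^2+(\dot\alpha_3-\dot\alpha_1)^2\le4(\dot\alpha_1^2+\dot\alpha_2^2+\dot\alpha_3^2).$$
Thus $\ddot f\ge(\Gamma_{ij}(u)/r_i^2+S_j(u)/r_j^2)/(192q^2)$. Summing, and using $i=j$ for the terms $S_j$, gives
$$\ddot F\ge B/(192q^2).\tag{4}$$

*(ii) A bound on inner products.* For $b\in\mathbb R^U$ and $i<L$, let
$$e_i(b)^2=\min_{\beta_i}\sum_u\mathbb E_{z\sim\kappa_i(u)}(b_u-\beta_i(z))^2,$$
where $\beta_i$ ranges over real functions on nodes. Put $\beta_L=0$, $e_L(b)=\|b\|_2$, and $\mathcal E(b)=\sum_{i\le L}e_i(b)^2/r_i$.

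Take minimizing functions $\beta_i$ and independent $z_i\sim\kappa_i(u)$. We have
$$b_u=(b_u-\beta_0(z_0))+\sum_{i<L}(\beta_i(z_i)-\beta_{i+1}(z_{i+1})).$$
Multiply by $a_u$, take expectations and sum over $u$. The $i$-th difference is a function of a pair $\omega$, with norm at most $e_i+e_{i+1}$ under the weights $R_\omega$. Two applications of Cauchy–Schwarz give
$$|\langle a,b\rangle|\le\|a\|_2e_0+\sum_{i<L}\sqrt{A_i(a)}\,(e_i+e_{i+1})\le3\sqrt{A(a)\mathcal E(b)}.\tag{5}$$

*(iii) The curvature of $A$.* Fix $j<L$, and put $Y_z(\omega)=\dot d(z,\nu)+\dot d(z,\nu')/2$. Write $\|\cdot\|_u$ for the norm in $L^2(\mu_j(u))$. Differentiating $\mu_j$ shows that
$$I_u:=\sum_\omega\frac{\dot\mu_j(u,\omega)^2}{\mu_j(u,\omega)}=\frac{q^2}{r_j^2}\operatorname{Var}_{\mu_j(u)}Y_u,\qquad\sum_\omega|\ddot\mu_j(u,\omega)|\le2I_u.$$
Moreover, $\|Y_u\|_u^2\le2(S_j(u)+S_{j+1}(u))$. With $h$ the maximizer in (3), define for every node $z$
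$$\varphi^j_z=r_j\sum_\omega\dot\mu_j(z,\omega)h_\omega=-q\operatorname{Cov}_{\mu_j(z)}(h,Y_z).$$

Suppressing $\omega$, the second derivative of $P(p)^2/R$ is
$$\frac2R\Big(P(\dot p)+\sum_u\dot\mu_j(u)(p_u-h)\Big)^2+4h\sum_u\dot\mu_j(u)\dot p_u+\sum_u\ddot\mu_j(u)(2hp_u-h^2).$$
Use $2(a+b)^2\ge a^2-2b^2$, Cauchy–Schwarz and $|p_u|,|h|\le1$. After summing over $\omega$, the result is at least
$$A_j(\dot p)+\frac4{r_j}\langle\dot p,\varphi^j\rangle-14\sum_uI_u.$$
It follows that
$$\ddot A\ge A(\dot p)+4\sum_{j<L}\langle\dot p,\varphi^j\rangle-O(q^2)B.\tag{6}$$

*(iv) The mixed terms.* Since $r_L\ge q$ and $d\le1$, the null nodes have probability at least $1/6$ under $\kappa_L(u)$. Taking $\beta_i(z)=\dot m_z$ for $i<L$ gives
$$\mathcal E(\dot m)\le6B.\tag{7}$$

Next, $|\varphi^j_u|\le q\|Y_u\|_u$. For indices with $r_i>r_j/(12q)$, take $\beta_i=0$. Their total contribution to $\mathcal E(\varphi^j)$ is
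$$O(q^3)\sum_u\frac{S_j(u)+S_{j+1}(u)}{r_j}.$$

For the other indices, take $\beta_i(z)=\varphi^j_z$. Let $\xi=\mu_j(z)/\mu_j(u)$, and let $\bar h_z$ be the mean of $h$ under $\mu_j(z)$. By (2),
$$|\xi(h-\bar h_z)|\le2e^\tau,\qquad|\xi(h-\bar h_z)-(h-\bar h_u)|\le3\tau e^\tau.$$
Writing both covariances as expectations under $\mu_j(u)$ gives
$$|\varphi^j_u-\varphi^j_z|\le qe^\tau\big(3\tau\|Y_u\|_u+2\|Y_u-Y_z\|_u\big).$$
Put $s=d(u,z)/r_i$. Then $\tau=3q(r_i/r_j)s\le s/4$. Since $s^2\le8e^{s/2}$, equation (1) yields
$$e_i(\varphi^j)^2=O\Big(\sum_u\Big[q^4\frac{r_i^2}{r_j^2}\big(S_j(u)+S_{j+1}(u)\big)+q^2\big(\Gamma_{ij}(u)+\Gamma_{i,j+1}(u)\big)\Big]\Big).$$
Over these indices, $\sum_i r_i/r_j\le1/(6q)$. Dividing by $r_i$ and summing over $i$ and $j$, we obtain
$$\sum_{j<L}\mathcal E(\varphi^j)=O(q^3)B,\qquad\text{and hence}\qquad\sum_{j<L}\sqrt{\mathcal E(\varphi^j)}=O(q^2)\sqrt B.\tag{8}$$

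Since $\varepsilon q^2\le1$, equations (4)–(8) imply
$$\ddot\Psi_U\ge\varepsilon A(\dot p)-O\big(\sqrt{A(\dot p)B}\big)-O(B)+\frac{c_0B}{192\varepsilon}.$$
This is nonnegative for sufficiently large $c_0$. □

### Updating the Estimates

**Proof of Theorem 4**
Define
$$\Phi_U(x,d)=\min_{p\in[-1,1]^U}\big(\Psi_U(p,d)+\langle p,x\rangle\big),\qquad\Phi_\emptyset=0.$$
By Theorem 5, $\Phi_U$ is convex in $d$. Let $d_t$ be the pseudometric of the conditional distribution given $\mathcal F_t$. It is a martingale.

We maintain a vector $x$ on $U=\{(u,t):u\in V_t\}$. Each update has three steps.

1. Replace $d_{t-1}$ by $d_t$. By Jensen's inequality, the expectation of $\Phi$ does not decrease.

2. Remove departing variables, add entering variables with $x_u=m_u$, and replace $(u,t-1)$ by $(u,t)$ for the rest. By (3) and $f_{uij}\le4$, an entry or departure changes $\Phi$ by $O(\lambda q)$. Here $|x_u-m_u|\le2$, by (9) at the preceding time. Replacing a node by one at distance $s$ changes each $f_{uij}$ by $O(s/r_i)$ and, by (2) and (3), changes $A$ by $O(q^2s)$. It therefore changes $\Phi$ by $O(\lambda q^2s)$.

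3. Take a minimizing $p$, and replace $x$ by $x'=m-\varepsilon\nabla A(p)$. The gradient of the minimized function at $p$ is $x-x'$. Optimality over the cube gives $\langle p,x'-x\rangle=\|x'-x\|_1$. With $x'$ in place of $x$, the gradient vanishes, so $p$ remains a minimizer. Thus $\Phi$ increases by exactly $\|x'-x\|_1$.

Remove all remaining variables at the end. There are no more such removals than entries. The potential starts and ends at zero, so the expected movement in step 3 is $O(\lambda q^2\Lambda)=O(q^6\Lambda/\eta)$.

The formula for the gradient of $A$, together with (2), gives
$$|\partial_uA|\le4q,\qquad|\partial_uA-\partial_vA|\le4\delta+24q^2d(u,v).$$
After each update, therefore,
$$|x_u-m_u|\le\eta/2,\qquad x_u-x_v\le m_u-m_v+d_t(u,v)+\delta.\tag{9}$$
The last expression equals $2\,\mathbb E[(H_{u,t}-H_{v,t})^+\mid\mathcal F_t]+\delta$. Under the hypothesis of (b), it is at most $2\delta$.

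To remove this error, output
$$y=\Pi(x):=\arg\min_y\Big(\tfrac12\|y-x\|_2^2+\delta\sum_{\{u,w\}}|y_u-y_w|\Big).$$
The optimality condition is $x_u-y_u=\delta\sum_{w\ne u}s_{uw}$, where $s_{uw}=-s_{wu}$ is a subgradient of the absolute value at $y_u-y_w$. Hence $|x_u-y_u|\le n\delta=\eta/2$, which proves (a).

If $y_u>y_v$, then $s_{uv}=1$ and $s_{uw}\ge s_{vw}$ for every other $w$. This forces $x_u-x_v>2\delta$, which proves (b).

For (c), let $y'=\Pi(x')$ on the same index set, and let $J=\{u:y_u>y'_u\}$. Subtract the two optimality conditions and sum over $J$. Terms within $J$ cancel, and $s_{uw}\ge s'_{uw}$ for $u\in J$, $w\notin J$. Thus $\sum_J(y_u-y'_u)\le\sum_J(x_u-x'_u)$. By symmetry, $\Pi$ does not increase $\ell_1$ distances.

When the index set changes, restrict both optimality conditions to the common indices. Each omitted index acts as a perturbation of $x$ of $\ell_1$ norm at most $n\delta<1$. Entries and departures therefore add at most $\Lambda$ to the expected movement. □

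## 6 The Algorithm

We now prove Theorem 3. Put
$$D=\Big\lceil\sqrt{\log n/\log\log n}\Big\rceil,\quad K=\lceil(3n)^{1/D}\rceil,\quad G=\lceil20\log_2n\rceil,\quad\sigma_\ell=\tfrac13(G+8)^{\ell-D-1}.$$
Thus $\sigma_{\ell+1}=(G+8)\sigma_\ell$ and $\sigma_{D+1}=1/3$. Both $K$ and $1/\sigma_1$ are $n^{o(1)}$, so we may assume $\sigma_1/K\ge4/n^2$. Choose $k=O(\log n)$ with $(1-2^{-11})^{k-1}\le n^{-20}$.

View each hidden value as a number with $D$ digits in base $K$. Write $[x]_\ell=\lfloor x/K^{D-\ell}\rfloor$ for its first $\ell$ digits.

A *center* is a pair $c=(v,s)$ with $v\in V$ and $s\le n^8$. Its hidden value is $X_c=X_{v,s}$. Fix an ordering of the $n^9$ centers. At level $\ell$, each variable will select a center that probably shares its first $\ell$ digits. These digits themselves may remain quite uncertain.

### Maintaining Candidate Centers

Draw independent integers $\tilde g_c\ge0$ with $\Pr[\tilde g_c\ge j]=2^{-j}$, and put $g_c=\min(\tilde g_c,G)$. At time $t$, define
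$$a_\ell(u,c)=\Pr\big[\,[X_{u,t}]_\ell=[X_c]_\ell\mid\mathcal F_t\big],\qquad s_\ell(u,c)=\frac{a_\ell(u,c)}{\sigma_\ell}+g_c.$$
Call $s_\ell(u,c)$ the *score* of $c$, and let $s^*_\ell(u)$ be the largest score. The center $(u,t)$ shows that $s^*_\ell(u)\ge1/\sigma_\ell$.

For $1\le\ell\le D$, maintain a set $\mathrm{List}_\ell(u)$ of $k$ centers, initially arbitrary. Whenever an outside center has a score at least one greater than an inside center, swap them. Let $\mathrm{List}_0(u)$ consist of one fixed center, the same for all $u$.

Call a time *good* if, for every $u$ and $1\le\ell\le D$, fewer than $k$ centers have score at least $s^*_\ell(u)-10$. At a good time each list contains a center below this threshold. After the swaps, therefore,
$$c\notin\mathrm{List}_\ell(u)\quad\Longrightarrow\quad s_\ell(u,c)<s^*_\ell(u)-9.\tag{10}$$
In particular, the list contains a center of largest score.

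**Theorem 6** *All times are good with probability at least $1-n^{-8}$. If $Q_u$ is the expected number of changes of $X_{u,t}$, then each list of $u$ undergoes at most $2k(1+Q_u)/\sigma_1$ swaps in expectation.*

**Proof**
Fix an outcome of the underlying space, and fix $t,u,\ell$. First use the untruncated shifts $\tilde g_c$. Break ties by the ordering of centers. Condition on the identities of the best $k-1$ centers and on all other shifts. The shifts of these $k-1$ centers are independent, each conditioned only to be at least some threshold. Each exceeds its threshold by at least 11 with probability $2^{-11}$.

The $k$-th score is therefore within 10 of the largest with probability at most $(1-2^{-11})^{k-1}\le n^{-20}$. Truncation changes some shift with probability at most $n^92^{-G}$. A union bound proves the first claim.

For the second claim, fix the shifts. The sum of the scores in a list lies in $[0,2k/\sigma_1]$, and each swap increases it by at least one. Refining the filtration preserves its expectation. Replacing $X_{u,t-1}$ by $X_{u,t}$ lowers its expectation by at most $(k/\sigma_1)\Pr[X_{u,t}\ne X_{u,t-1}]$. Sum over $t$. □

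### Computing the Labels

The event that a value agrees with a center is not monotone in that value. We make it monotone by adding the current digit.

Fix a level $\ell$ and centers $b,c$. Define
$$Y_b(x)=\min\big(K-1,\ \max(0,\ [x]_\ell-K[X_b]_{\ell-1})\big),$$
$$H_{b,c}(x)=Y_b(x)+\mathbf 1\big\{K[X_b]_{\ell-1}+Y_b(x)=[X_c]_\ell\big\}.$$
Both functions take values in $[0,K]$. Both are nondecreasing in $x$, since the indicator can fall only when the integer $Y_b$ rises. If $[x]_{\ell-1}=[X_b]_{\ell-1}$, their difference indicates whether $[x]_\ell=[X_c]_\ell$. Writing $\mathbb E_t$ for expectation given $\mathcal F_t$, we obtain
$$\big|\mathbb E_tH_{b,c}(X_{u,t})-\mathbb E_tY_b(X_{u,t})-a_\ell(u,c)\big|\le1-a_{\ell-1}(u,b).\tag{11}$$

With the shifts fixed, run the following instances of Theorem 4 at each level, using $\eta=\sigma_\ell/K$.

- For each $b$, track $Y_b(X_{u,t})/K$ over the variables with $b\in\mathrm{List}_{\ell-1}(u)$.
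- For each $b,c$, track $H_{b,c}(X_{u,t})/K$ over the variables with $b\in\mathrm{List}_{\ell-1}(u)$ and $c\in\mathrm{List}_\ell(u)$.

Membership depends only on the lists. In particular, selecting a different center at one level has no effect on the instances at other levels.

Draw one independent uniform $\theta\in[0,1)$. The *reading* of a tracked number $y$ is $\lfloor y/\eta+\theta\rfloor$. Denote the readings in the two kinds of instances by $I_b(u)$ and $J_{b,c}(u)$. Figure 1 turns them into a label.

```
function Label(u)
begin
[1]   b := the center in List_0(u)
[2]   label := the empty sequence
[3]   for level := 1 to D do
[4]      c := the center in List_level(u) for which the pair
              (J_{b,c}(u) + g_c, c) is lexicographically largest
[5]      append I_b(u), J_{b,c}(u) + g_c and c to label
[6]      b := c
[7]   od
[8]   return label
end
```

*Figure 1: Computing the label of a variable. The readings are those of the current level.*

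All labels belong to a finite set depending only on $n$. Order this set lexicographically, and let $M\ge3n$ bound its size. At a good time, assign each variable the rank of its label in this fixed set.

At any other time, output any vector in $\{1,\ldots,3n\}^V$ satisfying the safe comparisons. Such a vector exists because $X_t$ violates some safe comparison with conditional probability at most $2n^2\cdot n^{-3}<1$. The lists and tracking instances are updated at all times.

**Theorem 7** *At a good time, the labels satisfy every safe comparison.*

**Proof**
We first show that the center $c$ selected by $u$ at level $\ell$ satisfies
$$a_\ell(u,c)\ge1-\sigma_{\ell+1}.\tag{12}$$
This holds at level zero, where all prefixes agree. Suppose it holds for the center $b$ selected at level $\ell-1$.

By Theorem 4(a) and the definition of readings, whenever both readings exist,
$$\Big|J_{b,c}(u)-I_b(v)-\frac{\mathbb E_tH_{b,c}(X_{u,t})-\mathbb E_tY_b(X_{v,t})}{\sigma_\ell}\Big|\le3.\tag{13}$$
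Taking $v=u$ and using (11), we get
$$|J_{b,c}(u)+g_c-I_b(u)-s_\ell(u,c)|\le4\tag{14}$$
for every $c$ in the list. The list contains a best center, so the selected center has score at least $s^*_\ell(u)-8\ge1/\sigma_\ell-8$. Since $g_c\le G$, equation (12) follows.

Now suppose that $x_u\le x_v$ is safe and that the two labels agree before level $\ell$. They then have the same preceding center $b$. The tracked functions are nondecreasing, and $n^{-3}\le\eta/(4n)$. By Theorem 4(b), $I_b(u)\le I_b(v)$. Strict inequality puts the labels in the required order, so suppose both readings equal $I$. Let $c$ be the center selected by $u$.

*Case 1: $c\in\mathrm{List}_\ell(v)$.* Theorem 4(b) gives $J_{b,c}(u)\le J_{b,c}(v)$. The pair selected by $v$ in line [4] is therefore at least the pair selected by $u$.

*Case 2: $c\notin\mathrm{List}_\ell(v)$.* Monotonicity and safety give
$$\mathbb E_tH_{b,c}(X_{u,t})\le\mathbb E_tH_{b,c}(X_{v,t})+Kn^{-3},$$
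and $Kn^{-3}\le\sigma_\ell$. Applying (13), then (11) for $v$, and then (10), we obtain
$$J_{b,c}(u)+g_c-I\le s_\ell(v,c)+5<s^*_\ell(v)-4.$$
By (14), the first entry of the pair selected by $v$ is at least $I+s^*_\ell(v)-4$. Its pair is therefore strictly larger.

Induction over the levels shows that the label of $u$ is at most the label of $v$.

Finally, suppose $x_u<x_v$ is safe. Then $x_u\le x_v$ is safe as well. If the labels were equal, they would have the same last center $c$. Equation (12) would give $\Pr[X_{u,t}=X_c=X_{v,t}\mid\mathcal F_t]\ge1/3$, contradicting safety. □

### Counting the Changes

**Proof of Theorem 3**
Theorem 7 and the rule for times that are not good establish validity. Put $Q=\sum_uQ_u$.

At each level, a variable belongs to at most $2k^2$ tracking instances. A swap causes $O(k)$ entries and departures. A change of $X_{u,t}$ contributes at most one to the load of each instance containing $u$. By Theorem 6, the expected total load of all instances is
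$$O(Dk^2/\sigma_1)(n+Q).$$

Theorem 4(c) bounds their expected total movement by $O(K\sigma_1^{-1}\log^6n)$ times this load. The tracked numbers are independent of $\theta$. A movement of size $s$ therefore changes a reading with probability at most $s/\eta\le sK/\sigma_1$.

A label changes only when one of its variable's lists or readings changes. The expected number of label changes is thus
$$O\big(Dk^2K^2\sigma_1^{-3}\log^6n\big)(n+Q)=n^{O(1/D)}(\log n)^{O(D)}(n+Q).$$
Runs containing a time that is not good have probability at most $n^{-8}$ and cost at most $n^9$. They add at most $n$ to the expectation. Substituting the value of $D$ proves Theorem 3, and with it Theorem 1. □

## 7 Handling Infeasible Systems

If the graph to be ordered contains cycles, we can maintain an order of its strongly connected components. Give an edge the constant $0$ when its endpoints lie in one component, and $-W$ otherwise. This precedence system is feasible. Its solutions are constant on each component and increase along edges between components. Theorem 1 applies even though one update may alter many constants.

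Another option is to charge for violations. Suppose that one precedence constraint arrives at each step, and that earlier constraints may contradict it. A solver pays one if its current assignment violates the arriving constraint. It may then change variables, at unit cost each.

**Theorem 8** *In this model, against an oblivious adversary, a randomized online algorithm has expected cost $O(\rho(n))(\mathrm{OPT}_{\mathrm{pen}}+n)$, where $\mathrm{OPT}_{\mathrm{pen}}$ is the offline optimum including penalties.*

**Proof**
Run Theorem 1 on the systems consisting of the single arriving constraint. Every penalty is followed by a change, so penalties at most double the cost. An offline solver can replace each penalty by changing one endpoint and later restoring it. Hence $\mathrm{OPT}\le2\,\mathrm{OPT}_{\mathrm{pen}}$. □

## 8 Previous Work

### Incremental Algorithms

Alpern et al. [1] measured an update against the smallest repair of the current solution. Ramalingam et al. [12] raised the corresponding issue for difference constraints. Zhou and Müller [14] then gave a bidirectional algorithm whose running time is bounded in terms of the size of the changes. These guarantees concern individual updates.

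Work on incremental topological ordering [3, 5] bounds total running time under insertions, and incremental cycle detection can be done in almost-linear time [9]. These results do not compare a fully dynamic algorithm with the best sequence of orders.

### Online Algorithms

Topological ordering with move costs is a metrical task system with $n!$ states. The general bound of Bubeck, Cohen, Lee and Lee [6] gives a ratio of $O(n^2\log^2n)$. Convex body chasing has ratio $O(n)$ [2], but it charges the distance moved in a norm.

Closest in purpose is the work of Bhattacharya, Buchbinder, Levin and Saranurak [4] on competitive recourse. They obtain a logarithmic ratio for $\ell_1$ movement under packing and covering constraints, allowing a small violation of the packing constraints. Here the constraints hold exactly, and every change costs one regardless of its size.

Several of our tools have established origins. The passage to a known input distribution is the minimax principle [13], which was used for upper bounds in online learning in [7]. Proving martingale inequalities through a specially constructed convex function follows Burkholder [8]. The random shifts and the bound on nearly best centers adapt the argument of Miller, Peng, Vladu and Xu [11]. The contraction property of $\Pi$ is an instance of a principle of Crandall and Tartar [10]. Theorem 2(b) adapts the standard lower bound for deterministic paging.

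## 9 Extensions

The main remaining question concerns integer constants of both signs. Theorem 2(c) shows that the ratio must then depend on their magnitude. Our labels may place two variables far apart, so they do not respect maximum delays.

For precedence systems, a polylogarithmic ratio may be possible. Our construction loses a factor $O(\log n)$ in accuracy at each level, and balancing this loss against the digit size $K$ gives the bound in Theorem 1.

It would also be useful to obtain the same guarantee in polynomial time. For a given input length, the minimax strategy of Section 4 can be found by solving a finite linear program, but that program is extremely large.
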